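# ON THE MEAN AND THE VARIANCE OF THE GENERALIZED KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jarnicka's expansions for the generalized kernel density estimator with nonrandom weights, in corrected form. It consists of a truncation of the density and one application of dominated convergence. The variance formula is proved under the original assumptions. The formula for the mean is false under those assumptions. We prove it under the same assumptions with one explicit extra term, and with a sign corrected in the nonsymmetric case. The extra term is negligible if either the density or $|t|^{r+1}K(t)$ is bounded, where $K$ is the kernel and $r\in\{1,2\}$ is the order of the expansion.

**1. Introduction.** The bandwidth of the kernel estimator of Rosenblatt [**6**] and Parzen [**5**] is usually chosen by balancing expansions of its bias and variance (see e.g. [**8**], [**11**]). Jarnicka [**3**] introduced an estimator with several bandwidths, combined by a partition of unity. Her main result, Theorem 3.2, expands its mean and variance at a point for a kernel with mean zero. Her Theorem 3.3 does the same for a kernel with nonzero mean. (The remaining theorem of [**3**] concerns the monotonicity of the EM algorithm, which comes from [**2**] and is not discussed here.)

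We first review the existing proofs. The argument in [**3**] consists of a convergence lemma of Parzen's type and a separate $\varepsilon$–$\delta$ computation for each theorem. In these computations a Taylor estimate that is valid near one point is integrated over the whole line. This gap cannot be closed, because *both formulae for the mean are false as printed* (see Section 5).

The usual rigorous treatments of the one-bandwidth estimator assume smoothness on the whole line (see [**11**], and [**4**] for weak derivatives). They do not apply under the local assumptions of [**3**]. The closest work is that of Skorski [**9**], who allows unbounded densities. He divides the integral into a near and a far region. In the first he uses Taylor's formula with integral remainder, assuming that the highest derivative is bounded in a neighbourhood, and in the second he uses the decay of the kernel. He also observed, using kernels made of narrow spikes, that moment conditions cannot replace decay.

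In this paper we cut the density by height instead of by distance. Its lower part is bounded, so the normalized Taylor remainder is bounded on the whole line and dominated convergence applies directly. Its upper part lies away from the point and is controlled by a single inequality. One argument thus covers both theorems. It needs no convergence lemma, no separate estimates for the tails of the Taylor polynomial, and the highest derivative at one point only.

Under the original assumptions, the argument identifies the term missing from the printed formula. It therefore gives a necessary and sufficient condition for that formula to hold.

The treatment of a *bounded* function through its normalized Peano remainder is a standard device in theorems of Voronovskaya's type [**10**], and we claim no credit for it. Our contribution is the reduction of the general case to that one, together with the resulting exact statement.

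Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4, which the proof does not use, examines the extra term. The counterexamples are given in the last section.

**2. The estimator and the truncated density.** Let $X_1,X_2,\dots$ be independent random variables with a common density $f:\mathbb R\to[0,\infty)$. Let $K\ge0$ be measurable with $\int_{\mathbb R}K(t)\,dt=1$, and put $K_h(u)=h^{-1}K(u/h)$. Let $\phi_1,\dots,\phi_m$ be nonnegative measurable functions with sum $1$, and let $h_j=h_j(n)>0$ tend to $0$ for $j=1,\dots,m$. As in the theorems of [**3**], the functions $\phi_j$ are fixed, and neither they nor the bandwidths are random. We fix a point $x\in\mathbb R$.

DEFINITION 2.1 ([**3**]). The *generalized kernel density estimator* at $x$ is
$$\widehat f_\phi(x)=\frac1n\sum_{i=1}^nW_n(X_i),\qquad\text{where}\quad W_n(y)=\sum_{j=1}^m\phi_j(y)K_{h_j}(x-y).$$

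For $s=0,1,2$ we write
$$H_s=\sum_{j=1}^mh_j^s,\qquad \mu_s=\int_{\mathbb R}t^sK(t)\,dt,\qquad C_s=\operatorname*{ess\,sup}_{t\in\mathbb R}|t|^{s+1}K(t),$$
using $\mu_s$ only when the integral converges absolutely. We also put $g_j=\phi_jf$, so that $\sum_jg_j=f$.

DEFINITION 2.2. For a level $M>0$, let
$$g_j^M=g_j\mathbf 1_{\{f\le M\}},\qquad D_n(M)=\int_{\{f>M\}}W_n(y)f(y)\,dy\in[0,\infty].$$

2.1. *Elementary properties.*

LEMMA 2.3. *For every $M>0$,*
$$E\widehat f_\phi(x)=\sum_{j=1}^m\int_{\mathbb R}K(t)\,g_j^M(x-h_jt)\,dt+D_n(M).\tag{2.1}$$
*If $f\le M$ on $(x-\delta,x+\delta)$ for some $\delta>0$, and $C_s<\infty$, then*
$$D_n(M)\le C_s\,\delta^{-s-1}\,P\big(f(X_1)>M\big)\,H_s.\tag{2.2}$$

PROOF. We have $E\widehat f_\phi(x)=\int W_nf$. On $\{f\le M\}$, substitute $y=x-h_jt$ in the $j$-th summand to get (2.1). On $\{f>M\}$ we have $|x-y|\ge\delta$, so $K_{h_j}(x-y)\le C_s\delta^{-s-1}h_j^s$ almost everywhere. As $\phi_j\le1$, this gives (2.2). □

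**3. Expansions of the mean and the variance.** For $r\in\{1,2\}$ we consider the following assumption.

$(A_r)$ *The integral $\int_{\mathbb R}|t|^rK(t)\,dt$ is finite, and $g_j^{(r)}(x)$ exists for every $j$. If $r=2$, then also $\mu_1=0$.*

As usual, the existence of $g_j''(x)$ includes differentiability near $x$. Put
$$B_n=\frac{(-1)^r\mu_r}{r!}\sum_{j=1}^mh_j^r\,g_j^{(r)}(x).$$
The formulae in question are
$$E\widehat f_\phi(x)=f(x)+B_n+o(H_r),\tag{3.1}$$
$$V\widehat f_\phi(x)=\frac1n\sum_{j,k=1}^m\int_{\mathbb R}K_{h_j}(x-y)K_{h_k}(x-y)\phi_j(y)\phi_k(y)f(y)\,dy+o\Big(\frac1{nH_1}\Big).\tag{3.2}$$

Theorem 3.2 of [**3**] asserts both under $(A_2)$. Theorem 3.3 of [**3**] asserts both under $(A_1)$, $\mu_1\ne0$ and $\mu_2<\infty$, but with $-B_n$ in place of $B_n$. Each also inherits the assumptions of Section 2 of that paper. Counting those of its Lemma 2.8 and Remark 2.9, which the original proofs invoke, they amount to

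$(J)$ *$K$ is bounded, $tK(t)\to0$ as $|t|\to\infty$, and $nh_j\to\infty$ for every $j$.*

We use Taylor's formula in Peano's form: if $g^{(r)}(x)$ exists, then
$$g(x-u)=\sum_{s=0}^r\frac{g^{(s)}(x)}{s!}(-u)^s+o(|u|^r),\qquad u\to0.$$

THEOREM 3.1. *Let $r\in\{1,2\}$ and assume $(A_r)$.*

(a) *For every fixed $M>f(x)$,*
$$E\widehat f_\phi(x)=f(x)+B_n+D_n(M)+o(H_r),\tag{3.3}$$
*both sides being infinite if $D_n(M)$ is. Thus (3.1) holds if and only if $D_n(M)=o(H_r)$.*

(b) *Formula (3.1) holds if $f$ is bounded or if $C_r<\infty$.*

(c) *Formula (3.2) holds under $(J)$, even with remainder $O(1/n)$. More generally, this is so whenever $EW_n(X_1)^2<\infty$ for all $n$ and either $C_0<\infty$ or (3.1) holds.*

PROOF. (a) The function $f=\sum_jg_j$ is continuous at $x$, so $f\le M$ on some interval $(x-\delta,x+\delta)$. Hence the bounded function $g_j^M$ coincides with $g_j$ near $x$. Define $\rho_j$ by $\rho_j(0)=0$ and
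$$g_j^M(x-u)=\sum_{s=0}^r\frac{g_j^{(s)}(x)}{s!}(-u)^s+u^r\rho_j(u),\qquad u\in\mathbb R.$$
By Peano's formula, $\rho_j(u)\to0$ as $u\to0$, so $\rho_j$ is bounded on a neighbourhood of $0$. It is also bounded outside that neighbourhood, because $g_j^M$ is bounded and the polynomial has degree at most $r$. Taking $u=h_jt$ and inserting this into (2.1), we obtain
$$E\widehat f_\phi(x)=f(x)+B_n+D_n(M)+\sum_{j=1}^mh_j^r\int_{\mathbb R}t^rK(t)\rho_j(h_jt)\,dt.$$
Each integral tends to $0$ by dominated convergence, which proves (3.3).

(b) If $f$ is bounded, then $D_n(M)=0$ for $M>\sup f$. If $C_r<\infty$, then (3.3) and (2.2) give
$$\limsup_{n\to\infty}\frac{|E\widehat f_\phi(x)-f(x)-B_n|}{H_r}\le C_r\,\delta^{-r-1}P\big(f(X_1)>M\big).$$
Let $M\to\infty$, keeping the same $\delta$. The right-hand side tends to $0$.

(c) Condition $(J)$ implies that $C_0<\infty$ and that each $W_n$ is bounded, so it suffices to prove the general statement. By independence,
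$$V\widehat f_\phi(x)=\frac1n\int_{\mathbb R}W_n(y)^2f(y)\,dy-\frac1n\big(E\widehat f_\phi(x)\big)^2.$$
The first term is the main term of (3.2). Moreover $E\widehat f_\phi(x)=O(1)$, either by (3.1), or by (3.3) and (2.2) with $s=0$. So the second term is $O(1/n)$, which is $o(1/(nH_1))$ because $H_1\to0$. □

REMARK 3.2. No relation between $h_1,\dots,h_m$ was used, nor was the condition $nh_j\to\infty$.

REMARK 3.3. The Gaussian, Epanechnikov, rectangular and exponential kernels considered in [**3**] all have $C_1,C_2<\infty$. For these kernels, (3.1) and (3.2) therefore hold under $(A_r)$ alone.

**4. The size of the extra term.** The bandwidth criteria of [**3**, Corollaries 3.4 and 3.5] require the derivatives $g_j^{(r)}$ to be square integrable. In that setting no further assumption is needed.

COROLLARY 4.1. *Assume $(A_r)$, and suppose that each $g_j$ is $r$ times differentiable on $\mathbb R$ with $g_j^{(r)}\in L^2(\mathbb R)$. Then $f$ is bounded, and so (3.1) holds.*

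PROOF. Let $g=g_j$ and $c=\|g^{(r)}\|_2$. An everywhere differentiable function with locally integrable derivative is an indefinite integral of that derivative [**7**, Theorem 7.21]. By the Cauchy–Schwarz inequality, $g^{(r-1)}$ therefore varies by at most $c$ on any interval of length $1$. It follows, directly for $r=1$ and by the mean value theorem for $r=2$, that
$$2g(y)\le g(y+u)+g(y-u)+2c,\qquad y\in\mathbb R,\quad 0\le u\le1.$$
Integrating over $u$ and using $g\ge0$, $\int g\le1$, we get $2g(y)\le1+2c$. □

If all densities are admitted, the condition $C_r<\infty$ cannot be weakened for bounded kernels. The method is the classical use of uniform boundedness for singular integrals. Related necessity results appear in [**1**] and [**9**].

PROPOSITION 4.2. *Let $K$ be bounded and satisfy the moment conditions in $(A_r)$, and suppose that $C_r=\infty$. Let $h_1=\dots=h_m=n^{-1/5}$. Then there is a density $f$ which vanishes near $x$, and so satisfies $(A_r)$, for which (3.1) fails.*

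PROOF. Let $A=\{u:1\le|u|\le2\}$. For $k\ge0$ define a continuous functional on $L^1(A)$ by
$$\Lambda_k(p)=2^{k(r+1)}\int_AK(2^ku)p(u)\,du.$$
Its norm is at least $2^{-r-1}$ times the essential supremum of $|t|^{r+1}K(t)$ over $2^k\le|t|\le2^{k+1}$. Hence the norms are unbounded.

By the Banach–Steinhaus theorem [**7**, Theorem 5.8], a pointwise bounded family of continuous functionals on a Banach space is bounded in norm. So $\sup_k|\Lambda_k(p)|=\infty$ for some $p\in L^1(A)$. Since $K\ge0$, we may replace $p$ by $|p|/\|p\|_1$.

Extend $p$ by zero and put $f(y)=p(x-y)$. Then $f(x)=B_n=0$. However, for $n=32^k$ we have $h_j=2^{-k}$ and $E\widehat f_\phi(x)/H_r=\Lambda_k(p)/m$, which is unbounded. □

On the other hand, under $(A_r)$ alone the formula survives for most bandwidths.

PROPOSITION 4.3. *Assume $(A_r)$. There is a set $S\subset(0,\infty)$, depending only on $f,K,x,r$, with $\int_Sdh/h\le1$, such that (3.1) holds whenever all the bandwidths $h_j(n)$ lie outside $S$.*

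PROOF. Fix $M$ and $\delta$ as in the proof of Theorem 3.1, and put
$$d(h)=h^{-r}\int_{\{f>M\}}K_h(x-y)f(y)\,dy,$$
so that $D_n(M)\le\sum_jh_j^rd(h_j)$. For $|u|\ge\delta$, the substitution $t=|u|/h$ gives
$$\int_0^\infty h^{-r}K_h(u)\,\frac{dh}h=|u|^{-r-1}\int_0^\infty t^rK(t\operatorname{sgn}u)\,dt\le\delta^{-r-1}\int_{\mathbb R}|t|^rK(t)\,dt.$$
By Tonelli's theorem, $\int_0^\infty d(h)\,dh/h<\infty$. Choose $b_k>0$ with $\int_0^{b_k}d(h)\,dh/h\le4^{-k}$, and let
$$S=\bigcup_{k\ge1}\{h\in(0,b_k):d(h)>2^{-k}\}.$$
Markov's inequality gives $\int_Sdh/h\le\sum_{k\ge1}2^{-k}=1$. Since $d(h)\to0$ as $h\to0$ outside $S$, Theorem 3.1(a) applies. □

**5. Examples.** We show that both corrections to [**3**] are necessary. Throughout, $m=1$, $\phi_1\equiv1$ and $h=h_1=n^{-1/5}$.

EXAMPLE 5.1 (the extra term). As in [**9**], we use a kernel made of spikes. Let $a_k=2^k$ and
$$K(t)=c\sum_{k\ge1}a_k^{-3/2}\,\mathbf 1_{[a_k,\;a_k+1/a_k]}(|t|),$$
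where $c>0$ is chosen so that $\int K=1$. This kernel is bounded and symmetric, $tK(t)\to0$ as $|t|\to\infty$, and $\mu_2\le8c\sum_ka_k^{-1/2}<\infty$. Take $x=0$ and
$$f(y)=\tfrac18(y-1)^{-7/8}\quad\text{for }1<y<2,\qquad f(y)=0\quad\text{otherwise}.$$
Then $(A_2)$ and $(J)$ hold, and Theorem 3.2 of [**3**] asserts that $E\widehat f_\phi(0)=o(h^2)$.

Let $n=32^k$ with $k\ge1$, so that $h=1/a_k$. On $(1,2)$, the function $y\mapsto K_h(-y)$ equals $ch^{1/2}$ for $y\le1+h^2$ and vanishes elsewhere. Therefore
$$E\widehat f_\phi(0)=ch^{1/2}\int_1^{1+h^2}f(y)\,dy=ch^{3/4},$$
which is not even $O(h)$. The nonsymmetric kernel $2K\mathbf 1_{(-\infty,0)}$ gives $2ch^{3/4}$ along the same subsequence. This contradicts Theorem 3.3 of [**3**] with either sign.

EXAMPLE 5.2 (the sign). Let $K=\mathbf 1_{[0,1]}$, $f(y)=2y\,\mathbf 1_{[0,1]}(y)$ and $x=\frac12$. For $h\le\frac12$,
$$E\widehat f_\phi(x)=\int_0^1(1-2ht)\,dt=1-h.$$
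This agrees with (3.1), whereas Theorem 3.3 of [**3**] gives $1+h+o(h)$.
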